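\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\Lap}{\bm\Lambda}

\title{Sharp Erasure Thresholds for Clustering Random Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of each data point can be erased before exact subspace
clustering becomes impossible. The data consist of $n$ Gaussian points from each
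of $L$ random $d$-dimensional subspaces of $\R^m$, with Gaussian noise of fixed
level $\sigma\ge0$. We let $n\to\infty$, $n/d\to\alpha<\infty$, and
$m/d\to\infty$, with $d$ and $L$ at most polynomial in $n$. For erasures
independent of the data, the threshold is $1/2$. For erasures that may depend on
the data, it drops to $\sqrt{2\log n/d}\,/(\pi(1+\sigma^2))$ whenever $\sigma>0$
or $\alpha<1$. Above this value, an adversary can make every algorithm fail with
probability at least $1/2-o(1)$. Below it, a polynomial-time algorithm that
thresholds sign correlations succeeds. For noiseless data with $\alpha>1$ and
$m/d^2\to\infty$, the threshold is $(\alpha-1)/(2\alpha-1)$ and is attained by
exhaustive search. Finally, if $\sigma>0$ or $\alpha<1$, and
$m/(d\log n)\to\infty$, we determine the optimal clustering error up to a
log-factor once the threshold is exceeded by a large constant factor.
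\end{abstract}

\section{Introduction}

Consider $N=Ln$ points in $\R^m$, with $n$ of them on or near each of $L$ unknown
subspaces of dimension $d$. Up to $s$ entries of every point have been erased,
and the task is to group the points by subspace. Heckel and B\"olcskei
\cite{hb13} proposed thresholding based subspace clustering (TSC), which links
each point to those most correlated with it. For Gaussian subspaces and points,
their Thm.~3 states that TSC makes no false connections even if $s$ is within a
log-factor of $m$; see also \cite[Thm.~4]{hb15}. This result has two unusual
features. The tolerable fraction $s/m$ does not decay like a power of $d$, and
$n$ may be smaller than $d$, so that the points of a cluster need not satisfy any
linear relation.

The statement in \cite{hb13} does not specify how the erased positions are
chosen. Scratches may be independent of the image they damage, but saturation and
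censoring depend on the data. We determine how far the result can be improved, by
any algorithm, for data-independent and for worst-case data-dependent erasures.

For sparse subspace clustering, the guarantees in \cite{charles,tsakiris} allow a
missing fraction of order $1/d$ at fixed $n/d$. Pimentel-Alarc\'on and Nowak
\cite{pimentel} give conditions on the observation pattern under which a union of
subspaces is identifiable from noiseless data; these rely on having more than $d$
points per subspace. Even \cite{even} obtains thresholds for clustering Gaussian
mixtures with randomly missing entries. Adversarial erasures have been studied for
mean estimation \cite{liu}, linear regression \cite{diak}, and estimation of
cosine similarities \cite{cosine}. We are not aware of an earlier
information-theoretic threshold for subspace clustering under such erasures.

{\bf Contributions:} We work in the Gaussian model of \cite[Thm.~3]{hb13}, with
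noise of level $\sigma\ge0$ added as in \cite{hb15}. We assume
$n/d\to\alpha<\infty$ and $m/d\to\infty$, with $d$ and $L$ at most polynomial in
$n$. The sharp thresholds on $s/m$ for exact clustering are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcl}
Erased positions & Regime & Threshold & \\ \hline
independent of the data & any $\sigma,\alpha$ & $1/2$ & Prop.~\ref{prop:obl}\\
data-dependent & $\sigma>0$ or $\alpha<1$ &
 $\frac{1}{\pi(1+\sigma^2)}\sqrt{\frac{2\log n}{d}}$ & Thm.~\ref{thm:main}\\
data-dependent & $\sigma=0$, $\alpha>1$, $m/d^2\to\infty$ &
 $\frac{\alpha-1}{2\alpha-1}$ & Thm.~\ref{thm:alg}
\end{tabular}
\end{center}
The second line is the main result. It shows that the guarantee in \cite{hb13}
does not extend to data-dependent erasures, for TSC or for any other algorithm.
The first two thresholds are attained by a polynomial-time variant of TSC.
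Thm.~\ref{thm:ce} complements the second line. Erasing a fraction $\eps$ well
above the threshold forces order $\min\{n,\eps^2d\}$ errors per subspace, and this
is tight up to a log-factor if $m/(d\log n)\to\infty$.

The work closest to ours in technique is that of Diakonikolas et al.~\cite{diak},
who show that regression with $d$ covariates breaks down at an erased fraction of
order $1/\sqrt d$. From \cite{liu,diak} we take the idea of coupling two data
distributions and erasing the entries where they disagree. The basic coupling in
\cite{diak} shifts a Gaussian vector one coordinate at a time. Its cost is
governed by conditional variances, and for $\sigma=0$ it would miss our threshold
by the factor $(1-\alpha)^{-1/2}$. The sharp constant comes from a coupling whose
leading cost is governed by marginal variances (Lem.~\ref{lem:gauss}).

{\bf Notation:} Vectors and matrices are set in boldface, $\|\cdot\|$ is the
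Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$- or $L^1$-norm. We
write $\succeq$ for the semidefinite order and $[N]=\{1,\dots,N\}$. Logarithms are
natural, and ``w.h.p.'' means with probability tending to one. All proofs are in
the appendices.

\section{The sign-TSC algorithm}

The algorithm takes the incomplete points $\mb x_1,\dots,\mb x_N$ and a parameter
$\tau>0$.

{\bf Step 1:} Form $\hat{\mb y}_j\in\{0,\pm1\}^m$ by replacing the observed
entries of $\mb x_j$ by their signs and the erased entries by $0$. Let $G$ be the
graph on $[N]$ that joins $i\ne j$ if
$|\ip{\hat{\mb y}_i}{\hat{\mb y}_j}|\ge\tau m$.

{\bf Step 2:} Compute $\exp(-\Lap/\log^2N)$, where $\Lap$ is the unnormalized
Laplacian of $G$.

{\bf Step 3:} Link two indices if the corresponding rows of this matrix are at
$\ell_1$-distance less than $1$, and output the connected components.

Sign correlations are a classical tool of robust statistics \cite{huber}; here
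they limit the effect of any single erasure. We use the unnormalized Laplacian
because additional edges inside a cluster cannot reduce that cluster's spectral
gap. Its robustness in semirandom block models was studied in \cite{bhaskara}.

{\bf Assumptions for performance analysis:} The following hold throughout. The
labeling $z\colon[N]\to[L]$, $L\ge2$, is uniform among those that use each label
$n$ times. Its level sets are the \emph{clusters}. The columns of the data matrix
$\mb X\in\R^{m\times N}$ are
\[
\mb x_j=\mb U^{(z_j)}\mb a_j+\sigma\mb e_j,
\]
where $\mb U^{(l)}\in\R^{m\times d}$ and $\mb e_j\in\R^m$ have
i.i.d.\ $\cN(0,1/m)$ entries, $\mb a_j\sim\cN(\mb0,\mb I/d)$, and all of these are
independent. The noise level $\sigma\ge0$ is fixed, and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad n/d\to\alpha\in[0,\infty),\qquad m/d\to\infty,\qquad
d,L\le n^{O(1)}.
\end{equation}
The margin $\eta\in(0,1)$ in our statements is arbitrary but fixed. Constants may
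depend on $\sigma,\alpha,\eta$, and the exponent in \eqref{eq:regime}. We set
\[
\eps=\frac sm,\qquad \theta=\frac1{\pi(1+\sigma^2)}\sqrt{\frac{2\log n}{d}}.
\]

\begin{definition}
An erasure pattern is a family of sets $\mathcal D_j\subseteq[m]$, $j\in[N]$, with
$|\mathcal D_j|\le s$. An adversary is a possibly randomized rule that selects a
pattern given $(z,\mb X)$. An algorithm sees the pattern and the entries of each
$\mb x_j$ outside $\mathcal D_j$. It succeeds if it returns exactly the clusters.
\end{definition}

The impossibility results apply to randomized algorithms that know all model
parameters and have unlimited running time. The adversary's access to $z$ is
inessential, since by Thm.~\ref{thm:main} with $s=0$ it can w.h.p.\ compute the
clusters from $\mb X$.

{\bf Choice of $\tau$:} The largest sign correlations of a point with the other
points of its cluster are close to $2\theta$, and those with other clusters are
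$o(\theta)$. Against an adversary we use the midpoint $\tau=\theta$.

\section{Data-independent erasures}

We begin with the simpler case, which serves as a benchmark.

\begin{proposition}\label{prop:obl}
Suppose that the erasure pattern is independent of $(z,\mb X)$.
\begin{itemize}
\item[(a)] If $\eps\le1/2-\eta$, then sign-TSC with $\tau=\eta\theta$ succeeds
w.h.p.
\item[(b)] If $\eps\ge1/2$, then there is a fixed pattern for which no algorithm
succeeds with probability above $3/4$.
\end{itemize}
\end{proposition}

In the regime \eqref{eq:regime}, the log-factor in the erasure tolerance of
\cite{hb13} can therefore be removed. It suffices that any two points share a
constant fraction of observed coordinates.

\section{Data-dependent erasures}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] If $\eps\le(1-\eta)\theta$, then w.h.p.\ sign-TSC with $\tau=\theta$
succeeds for all erasure patterns simultaneously.
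\item[(b)] Suppose that $\sigma>0$ or $\alpha<1$. If $\eps\ge(1+\eta)\theta$, then
there is an adversary against which no algorithm succeeds with probability above
$1/2+o(1)$.
\end{itemize}
\end{theorem}

The threshold $\theta$ tends to zero and does not improve with the ambient
dimension, although a large $m$ makes the subspaces nearly orthogonal. Its
constant does not involve $\alpha$. In particular, for $\sigma=0$ and $n=0.99\,d$,
each point has about $99\%$ of its energy in the span of the rest of its cluster,
and yet no method has a better threshold than one based on pairwise sign
correlations.

The adversary in part (b) picks two points from different clusters and leaves both
intact. It erases entries of the \emph{other} points of these clusters, so that
the two chosen points become interchangeable. The same adversary defeats the
subspace detection property of \cite[Def.~1]{hb13}: with probability at least
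$1/2-o(1)$, any graph computed from the observations has an isolated node or a
false connection. The parameters $\sigma=0$, $L=2$, $d=2n$, $m=d^2$,
$s=\lceil2\theta m\rceil$ satisfy the hypotheses of \cite[Thm.~3]{hb13} for large
$n$, with $\rho=4$ there. That theorem must hence be read as excluding adversarial
choice of the erased positions.

For noiseless data with $n>d$, the points of a cluster satisfy exact linear
relations, and the adversary has to hide these as well.

\begin{theorem}\label{thm:alg}
Suppose that $\sigma=0$ and $\alpha\ge1$, and let
$\eps_\alpha=(\alpha-1)/(2\alpha-1)$.
\begin{itemize}
\item[(a)] If $\eps\le\eps_\alpha-\eta$ and $m/d^2\to\infty$, then, for large $n$,
the following holds almost surely for all erasure patterns. The clusters are the
only sets of $n$ points whose observed entries can be completed to a matrix of
rank at most $d$. In particular, exhaustive search succeeds.
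\item[(b)] If $\eps\ge\eps_\alpha+\eta$, then there is an adversary against which
no algorithm succeeds with probability above $1/2+o(1)$.
\end{itemize}
\end{theorem}

The value $\eps_\alpha$ increases from $0$ at $\alpha=1$ toward the benchmark
$1/2$. This robustness does not survive noise. For $n=2d$ and $m/d^2\to\infty$,
say, the threshold is $1/3$ if $\sigma=0$, whereas by Thm.~\ref{thm:main} it is of
order $\sqrt{\log d/d}$ for every fixed $\sigma>0$. We do not know whether
$\eps_\alpha$ can be attained in polynomial time. For $\sigma=0$ and $\alpha=1$,
our results only place the threshold between $(1-o(1))\theta$ and $o(1)$.

\section{Clustering error}

The failure in Thm.~\ref{thm:main} involves only two points, so we next quantify
how the damage grows with $\eps$. The clustering error $\CE(\hat z,z)$ of a
labeling $\hat z\colon[N]\to[L]$ is the fraction of indices at which it differs
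from $z$, minimized over permutations of the labels.

\begin{theorem}\label{thm:ce}
Suppose that $\sigma>0$ or $\alpha<1$. There are constants $c,C>0$ such that the
following hold for $C\theta\le\eps\le1$.
\begin{itemize}
\item[(a)] If $m/(d\log n)\to\infty$, then there is an algorithm, based on
exhaustive search, that w.h.p.\ achieves $\CE\le C(\eps^2d/n)\log(2e/\eps)$ for
all erasure patterns.
\item[(b)] There is an adversary against which every algorithm has
$\CE\ge c\min\{1,\eps^2d/n\}$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{theorem}

For $n=o(d)$, erasing the vanishing fraction $\sqrt{n/d}$ of each point thus
forces a constant clustering error. Whether the log-factor in part (a) is needed
remains open.

\appendix

\section{Couplings of Gaussian vectors}

For probability measures $P,Q$ on $\R^r$ and $\mb c\in[0,\infty)^r$, we say that
$P$ and $Q$ can be \emph{coupled at cost} $\mb c$ if there is a coupling
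$(\mb x,\mb x')$ with $\Pr[x_i\ne x_i']\le c_i$ for all $i$. Let $\osc_i(f)$ be
the supremum of $|f(\mb x)-f(\mb x')|$ over pairs that differ only in coordinate
$i$. The following dual description is familiar from Dobrushin's comparison
method.

\begin{lemma}\label{lem:dual}
$P$ and $Q$ can be coupled at cost $\mb c$ if and only if
$|\int f\,dP-\int f\,dQ|\le\sum_ic_i\,\osc_i(f)$ for all bounded measurable $f$.
\end{lemma}

\begin{proof}
Necessity follows by changing one coordinate at a time. For sufficiency, note that
the set of achievable costs is convex and upward closed. It is also closed, since
the couplings form a weakly compact set and $\{x_i\ne x_i'\}$ is open. If $\mb c$
is not achievable, separation gives weights $w_i\ge0$, which we may perturb to be
positive, with $\sum_iw_ic_i<\inf\E\sum_iw_i1_{\{x_i\ne x_i'\}}$, the infimum
being over couplings. Kantorovich--Rubinstein duality for lower semicontinuous
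metrics \cite[Thm.~1.14]{villani} identifies this infimum with the supremum of
$\int f\,dP-\int f\,dQ$ over $f$ with $\osc_i(f)\le w_i$ for all $i$. This
contradicts the hypothesis.
\end{proof}

By Lem.~\ref{lem:dual}, costs add along a chain of measures and average under
mixtures. Independent blocks can be coupled separately, and a coupling of the
marginals on a subset of the coordinates extends at cost $1$ in the other
coordinates. When $P,Q$ depend on a parameter, the couplings can be chosen
measurably, since those of a given cost form compact sets with measurable graph.

\begin{lemma}\label{lem:gauss}
Let $\Sig\succeq\kappa\mb I$ with $\kappa>0$, and let $p$ be the density of
$\cN(\mb0,\Sig)$.
\begin{itemize}
\item[(i)] $\cN(\mb0,\Sig)$ and $\cN(\bm\mu,\Sig)$ can be coupled at cost
$c_i=|\mu_i|/\sqrt\kappa$.
\item[(ii)] $\cN(\mb0,\Sig)$ and $\cN(\mb0,\Sig+\mb u\mb u^T)$ can be coupled at
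cost $c_i=|u_i|\,\|\mb u\|/\kappa$.
\item[(iii)] Suppose that $\Sig$ has unit diagonal, and let $\delta>0$. There are
functions $q_{ij}$, not depending on $\bm\mu$, with
$\int q_{ij}^2/p\le C(\kappa,\delta)^2$, such that for every $\bm\mu$ the measures
in (i) can be coupled at cost
\[
c_i=(1+\delta)\frac{|\mu_i|}{\sqrt{2\pi}}+R_i(\bm\mu),\qquad
R_i(\bm\mu)=\Big\|\sum_{j\ne i}\mu_j\Sigma_{ij}q_{ij}\Big\|_1 .
\]
\end{itemize}
\end{lemma}

Part (i) is the coupling of \cite[Lem.~2.2]{diak}. The constant in (iii) does not
depend on the dimension.

\begin{proof}
If $G$ is a Schwartz function, then $\partial_iG$ integrates to zero on every line
in direction $i$, so $|\int f\partial_iG|\le\frac12\osc_i(f)\|\partial_iG\|_1$.
Suppose that a smooth path of Gaussian densities satisfies
$\partial_tp_t=\sum_i\partial_iG_{i,t}$. By Lem.~\ref{lem:dual}, $p_0$ and $p_1$
can then be coupled at cost
\begin{equation}\label{eq:flux}
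c_i=\frac12\int_0^1\|\partial_iG_{i,t}\|_1\,dt .
\end{equation}
With $\partial_{\mb u}$ denoting the directional derivative, direct computation
gives
\begin{equation}\label{eq:deriv}
\int\frac{(\partial_{\mb u}p)^2}{p}\le\frac{\|\mb u\|^2}{\kappa},\qquad
\int\frac{(\partial_{\mb u}\partial_{\mb v}p)^2}{p}
\le\frac{2\|\mb u\|^2\|\mb v\|^2}{\kappa^2}.
\end{equation}
Also, $\|g\|_1^2\le\int g^2/p$ for any $g$. Part (i) follows with
$p_t=p(\cdot-t\bm\mu)$ and $G_{i,t}=-\mu_ip_t$. For (ii), let $p_t$ have
covariance $\Sig+t\mb u\mb u^T$. Then $\partial_tp_t=\frac12\partial_{\mb u}^2p_t$,
and we take $G_{i,t}=\frac12u_i\partial_{\mb u}p_t$.

For (iii), let $D_j=\sum_{i\ne j}\Sigma_{ij}\partial_i$. For any Schwartz
functions $H_j$,
\[
\partial_{\bm\mu}p=\sum_i\partial_iG_i,\qquad
G_i=\mu_i(p-D_iH_i)+\sum_{j\ne i}\mu_j\Sigma_{ij}\partial_jH_j,
\]
because the terms containing the $H_j$ cancel. Apply \eqref{eq:flux} with
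$G_{i,t}=-G_i(\cdot-t\bm\mu)$, and set $q_{ij}=\frac12\partial_i\partial_jH_j$. It
remains to find $H_j$ such that
\begin{equation}\label{eq:goal}
\|\partial_j(p-D_jH_j)\|_1\le(1+\delta)\sqrt{2/\pi},\qquad
\int(\partial_i\partial_jH_j)^2/p\le C(\kappa,\delta)^2 .
\end{equation}

Fix $j$, and let the subscript $-j$ denote removal of coordinate $j$. Put
$\mb v=(\Sigma_{ij})_{i\ne j}$ and $\rho=(\mb v^T\Sig_{-j}^{-1}\mb v)^{1/2}$. As
$1-\rho^2$ is the conditional variance of $x_j$, we have $\rho^2\le1-\kappa$. If
$\rho=0$, take $H_j=0$. Otherwise define
\[
\nu=\mb v^T\Sig_{-j}^{-1}\mb x_{-j}/\rho,\qquad
\mb x^\perp=\mb x_{-j}-\mb v\,\nu/\rho .
\]
Under $p$, the pair $(x_j,\nu)$ has the bivariate normal density $\varphi_\rho$
with unit variances and correlation $\rho$, and it is independent of
$\mb x^\perp$. In these linear coordinates,
$p=\varphi_\rho(x_j,\nu)\,p^\perp(\mb x^\perp)$ and $\partial_j$ is the derivative
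in the first coordinate. Moreover $D_j=\rho\,\partial_\nu$, since $D_jx_j=0$,
$D_j\nu=\rho$, and $D_j\mb x^\perp=\mb0$.

Let $\psi_\rho(x,\nu)=\rho^{-1}\int_0^\rho\partial_x\varphi_t(x,\nu)\,dt$.
Plackett's identity $\partial_t\varphi_t=\partial_x\partial_\nu\varphi_t$
\cite{plackett} gives $\rho\,\partial_\nu\psi_\rho=\varphi_\rho-\varphi_0$. The
functions $\psi_\rho$, $0<\rho^2\le1-\kappa$, form a bounded subset of the Schwartz
space on $\R^2$. Hence there is a smooth compactly supported cutoff $\chi$,
depending only on $\kappa$ and $\delta$, with
$\|\partial_x\partial_\nu((1-\chi)\psi_\rho)\|_1\le\delta\sqrt{2/\pi}$ for all
such $\rho$. Set $H_j=(\chi\psi_\rho)(x_j,\nu)\,p^\perp(\mb x^\perp)$. Then
\[
p-D_jH_j=\big(\varphi_0+\rho\,\partial_\nu((1-\chi)\psi_\rho)\big)\,p^\perp ,
\]
and $\|\partial_x\varphi_0\|_1=\sqrt{2/\pi}$ yields the first bound in
\eqref{eq:goal}.

For the second, write $H_j=p\,F(x_j,\nu)$ with $F=\chi\psi_\rho/\varphi_\rho$. The
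function $F$ and its derivatives up to order two are bounded in terms of $\kappa$
and $\delta$. The linear form $\nu$ has unit variance, so its gradient has norm at
most $\kappa^{-1/2}$. The product rule and \eqref{eq:deriv} complete the proof.
\end{proof}

\section{Proofs of the impossibility results}

Here and in App.~\ref{app:ach} we use the fact \cite{davidson} that the singular
values of a standard Gaussian $r_1\times r_2$ matrix, $r_1\ge r_2$, lie in
\begin{equation}\label{eq:sv}
[\sqrt{r_1}-\sqrt{r_2}-t,\ \sqrt{r_1}+\sqrt{r_2}+t]
\quad\text{with probability at least }1-2e^{-t^2/2}.
\end{equation}

\subsection{Two ways of generating the data}

Given $z$ and the $\mb a_j$, the rows of $\sqrt m\,\mb X$ are i.i.d.\ centered
Gaussian vectors. Their covariance is block diagonal, and the block of a cluster
is the Gram matrix of its $\mb a_j$ plus $\sigma^2\mb I$.

Fix an integer $1\le k\le n/4$ with $k<d$, and arrange some of the labels in
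pairs. Write $l'$ for the partner of $l$, with $l'=l$ if $l$ is unpaired.
Partition $[N]$ uniformly at random into sets $J_l$ of size $k$ and $V_l$ of size
$n-k$, $l\in[L]$. Let $z^0$ equal $l$ on $V_l\cup J_l$, and let $z^1$ equal $l$ on
$V_l\cup J_{l'}$. Since $k\le n/4$, the identity is an optimal permutation of the
labels, and
\[
\Delta:=\CE(z^0,z^1)=k\,|\{l:l'\ne l\}|/N .
\]

Rotate the coefficient vectors of a cluster so that $k$ designated ones lie in
$\R^k\times\{\mb0\}$. This preserves the Gram matrix. The designated vectors
become the rows of a $k\times k$ matrix $\mb M$, and the others remain
i.i.d.\ $\cN(\mb0,\mb I/d)$, independent of $\mb M$. Accordingly, we draw
independently
\begin{itemize}
\item copies $\mb M_l$ of $\mb M$, $l\in[L]$;
\item $\bar{\mb a}_i\sim\cN(\mb0,\mb I_{d-k}/d)$, $i\in\bigcup_lV_l$;
\item pairs $(\mb B_l^0,\mb B_l^1)$ of $(n-k)\times k$ matrices, each matrix having
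i.i.d.\ $\cN(0,1/d)$ entries. Unless stated otherwise, $\mb B^1_l=\mb B^0_l$.
\end{itemize}
Let $\omega$ collect these variables and the partition. Let $\Gam_l$ be the Gram
matrix of $(\bar{\mb a}_i)_{i\in V_l}$ plus $\sigma^2\mb I$. Given $\omega$, define
the law $P_h$, $h\in\{0,1\}$, of a vector $\mb r\in\R^N$ by
\begin{equation}\label{eq:rows}
\mb r_{J_l}=\mb M_l\mb w_l+\sigma\tilde{\mb e}_l,\qquad
\mb r_{V_l}=\begin{cases}\mb B^0_l\mb w_l+\mb g_l,&h=0,\\
\mb B^1_l\mb w_{l'}+\mb g_l,&h=1,\end{cases}
\end{equation}
with independent $\mb w_l,\tilde{\mb e}_l\sim\cN(\mb0,\mb I_k)$ and
$\mb g_l\sim\cN(\mb0,\Gam_l)$. For either $h$, the labeling $z^h$ together with
$m$ i.i.d.\ rows from $P_h$ has the law of $(z,\sqrt m\,\mb X)$. Unpaired clusters
can be coupled at cost zero, and we disregard them below.

\begin{lemma}\label{lem:red}
Let $\eps\ge\theta$ and fix $\gamma\in(0,1)$. Suppose that, w.h.p.\ over $\omega$,
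the laws $P_0$ and $P_1$ can be coupled with all costs at most $(1-\gamma)\eps$.
Then there is an adversary against which every algorithm has $\CE\ge\Delta/2$ with
probability at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
Draw $m$ independent pairs of rows from the coupling (from the product coupling if
$\omega$ is exceptional), and scale them to obtain $\mb X^0,\mb X^1$. By
Chernoff's bound, with probability $1-o(1)-Ne^{-\gamma^2s/2}=1-o(1)$, these
matrices differ in at most $s$ entries of each column. In that case erase exactly
these entries, and otherwise erase nothing. Now toss an independent fair coin $h$
and set $(z,\mb X)=(z^h,\mb X^h)$. This pair follows the data model, and the
conditional law of the pattern given $(z,\mb X)$ is an adversary. When all
disagreements are erased, the observation does not depend on $h$. By the triangle
inequality, any output has error at least $\Delta/2$ for one of the two values of
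$h$.
\end{proof}

For $k=1$, the point in a paired set $J_l$ has disjoint sets of cluster-mates under
$z^0$ and $z^1$. The same argument therefore gives the claim about the subspace
detection property made after Thm.~\ref{thm:main}.

If $\sigma>0$ or $\alpha<1$, then w.h.p.
\begin{equation}\label{eq:kappa}
\Gam_l\succeq\kappa\mb I\quad\text{for all }l
\end{equation}
with a constant $\kappa>0$ that does not depend on $k$. This is immediate for
$\sigma>0$. For $\alpha<1$, it follows from \eqref{eq:sv} and
$\sqrt{d-k}-\sqrt{n-k}\ge\sqrt d-\sqrt n$.

\subsection{Proof of Thm.~\ref{thm:main}(b)}

Take $k=1$, pair only the labels $1$ and $2$, and for these two labels let
$\mb B_l^0$ and $\mb B_l^1$ be \emph{independent}. Denote their entries by
$b_i^0,b_i^1$. Choose $\delta>0$ with $(1+\delta)^{3/2}<1+\eta/2$.

The pair $(r_{J_1},r_{J_2})$ has the same law under $P_0$ and $P_1$. We couple it
identically and condition on it. Write $w_l=\xi_l+\zeta_l$ with
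$\xi_l=\E[w_l\mid r_{J_l}]$. The variables $\xi_1,\xi_2,\zeta_1,\zeta_2$ are
independent centered Gaussians of variance at most $1$, the $\zeta_l$ are
independent of $(r_{J_1},r_{J_2})$, and w.h.p.\ over $\omega$
\[
\operatorname{Var}\xi_l=\frac{M_l^2}{M_l^2+\sigma^2}=\frac{1+o(1)}{1+\sigma^2}.
\]
The blocks $V_1$ and $V_2$ are conditionally independent under both laws. By
symmetry it suffices to treat $V_1$.

Divide coordinate $i$ by $(\Gam_1)_{ii}^{1/2}$, and let
$\beta_i^h=b_i^h/(\Gam_1)_{ii}^{1/2}$. We have to couple the laws of
\[
\bm\beta^0(\xi_1+\zeta_1)+\mb g\qquad\text{and}\qquad
\bm\beta^1(\xi_2+\zeta_2)+\mb g
\]
given $\xi_1,\xi_2$, where $\mb g\sim\cN(\mb0,\Sig)$ and $\Sig$ has unit diagonal.
By Gaussian tail bounds and \eqref{eq:kappa}, w.h.p.\ we have
$(\Gam_1)_{ii}=1+\sigma^2+o(1)$ uniformly in $i$,
$\max_{i\ne j}\Sigma_{ij}^2=O(\log n/d)$, and $\Sig\succeq\kappa'\mb I$ for a
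constant $\kappa'>0$.

The variables $t_i=d((b_i^0)^2+(b_i^1)^2)$ satisfy $\Pr[t_i>t]=e^{-t/2}$. Let
$T=\{i:t_i>\sqrt{\log n}\}$. A union bound and Markov's inequality give, w.h.p.,
\[
\max_it_i\le2(1+\delta)\log n,\qquad |T|\le n/\log^4n .
\]
Let $\mb u^h$ agree with $\bm\beta^h$ on $T$ and vanish elsewhere. Since $n=O(d)$,
we have $\|\mb u^h\|^2=O(\log^{-3}n)$. Consider the chain
\begin{align*}
\bm\beta^0(\xi_1+\zeta_1)+\mb g
&\ \to\ \mb u^0(\xi_1+\zeta_1)+\mb g\ \to\ \mb u^0\xi_1+\mb g
\ \to\ \mb u^1\xi_2+\mb g\\
&\ \to\ \mb u^1(\xi_2+\zeta_2)+\mb g\ \to\ \bm\beta^1(\xi_2+\zeta_2)+\mb g .
\end{align*}
We bound the cost of each step in coordinate $i$, averaged over $\xi_1,\xi_2$.

In the first and last steps, condition also on $\zeta_1,\zeta_2$ and apply
Lem.~\ref{lem:gauss}(i). Only coordinates outside $T$ are shifted, so the cost is
$O((\log n)^{1/4}/\sqrt d)=o(\theta)$. In the second and fourth steps,
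Lem.~\ref{lem:gauss}(ii) gives the cost $O(|u_i^h|\,\|\mb u^h\|)=o(\theta)$.

In the middle step, apply Lem.~\ref{lem:gauss}(iii) with
$\bm\mu=\mb u^1\xi_2-\mb u^0\xi_1$. The entry $\mu_i$ is centered Gaussian with
variance at most $(1+o(1))\,t_i/(d(1+\sigma^2)^2)$. Hence the leading term is
\[
(1+\delta)\frac{\E|\mu_i|}{\sqrt{2\pi}}
=\frac{1+\delta}{\pi}\sqrt{\operatorname{Var}\mu_i}
\le\big((1+\delta)^{3/2}+o(1)\big)\theta .
\]
As $R_i$ is a seminorm, $\E R_i(\bm\mu)\le R_i(\mb u^0)+R_i(\mb u^1)$. To bound
these terms, condition on $\Gam_1$ and on all $|b_j^h|$. This fixes $T$ and the
$q_{ij}$, and it leaves the signs of the $u_j^h$ independent and uniform. Put
\[
v^2=\sum_{j\ne i}(u_j^h\Sigma_{ij})^2=O\Big(\frac1{d\log^2n}\Big).
\]
From $\|g\|_1^2\le\int g^2/p$ and the orthogonality of the signs, the mean of
$R_i(\mb u^h)$ is at most $Cv$, where $C=C(\kappa',\delta)$. Flipping the $j$th
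sign changes $R_i(\mb u^h)$ by at most $2C|u^h_j\Sigma_{ij}|$. By McDiarmid's
inequality,
\[
R_i(\mb u^h)\le Cv\big(1+2\sqrt{\log n}\big)=o(\theta)
\]
with probability at least $1-n^{-2}$, and hence w.h.p.\ for all $i$ and $h$.

The total cost is thus w.h.p.\ at most $(1+\eta/2)\theta$ in every coordinate.
Since $\Delta>0$, Lem.~\ref{lem:red} completes the proof. \qed

\subsection{Proof of Thm.~\ref{thm:alg}(b)}

Take $k=1$, pair only the labels $1$ and $2$, and let $\mb B_l^1=\mb B_l^0$. We
mix two couplings.

By \eqref{eq:rows}, the law of $\mb r_{V_1\cup V_2}$ does not depend on $h$. This
gives a first coupling, of cost $0$ on $V_1\cup V_2$ and cost $1$ on $J_1\cup J_2$.

For the second, order $V_l$ cyclically and let $W_l$ be a uniformly chosen interval
of length $\lfloor(1-\eta/2)d\rfloor$, for $l=1,2$. By \eqref{eq:sv}, w.h.p.\ the
principal submatrices of $\Gam_l$ on all such intervals are $\succeq\kappa\mb I$
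for a constant $\kappa>0$. Also, w.h.p.\ all entries of $\mb B^0_l$ are
$O(\sqrt{\log n/d})$. Condition on $w_1,w_2$, which fixes $r_{J_1},r_{J_2}$, and
apply Lem.~\ref{lem:gauss}(i) on $W_1$ and $W_2$. The resulting coupling has cost
$0$ on $J_l$, cost $o(1)$ on $W_l$, and cost $1$ on $V_l\setminus W_l$.

Use the first coupling with probability $\eps_\alpha$ and the second otherwise. The
cost on $J_l$ is $\eps_\alpha$. Since $(1-\eps_\alpha)(1-1/\alpha)=\eps_\alpha$,
the cost on $V_l$, averaged over $W_l$, is
\[
(1-\eps_\alpha)\Big(1-\frac{1-\eta/2}{\alpha}\Big)+o(1)
\le\eps_\alpha+\frac\eta2+o(1).
\]
Now apply Lem.~\ref{lem:red}. \qed

\subsection{Proof of Thm.~\ref{thm:ce}(b)}

Pair all labels but at most one, let $\mb B_l^1=\mb B_l^0$, and take
$k=\lfloor\min\{n/4,c_1\eps^2d\}\rfloor$ with a small constant $c_1\in(0,1)$. By
$\chi^2$ tail bounds, w.h.p.\ every row $\mb b_i$ of every $\mb B^0_l$ satisfies
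$\|\mb b_i\|^2\le C_1(k+\log n)/d$, where $C_1$ does not depend on $c_1$.

Given all $\mb w_l$ and $\tilde{\mb e}_l$, the two laws in \eqref{eq:rows} differ
by the shifts $\mb B^0_l(\mb w_{l'}-\mb w_l)$. By \eqref{eq:kappa} and
Lem.~\ref{lem:gauss}(i), the averaged cost is at most
$\sqrt{2/\kappa}\,\|\mb b_i\|$. This is at most $\eps/2$ if $c_1$ is small and
$\eps\ge C\theta$ with $C$ large. Since $\eps^2d\to\infty$ and $\Delta\ge k/(2n)$,
Lem.~\ref{lem:red} gives the claim. \qed

\section{Proofs of the achievability results}\label{app:ach}

Let $\mb y_j\in\{\pm1\}^m$ be the sign vector of the complete point $\mb x_j$.
Given $z$ and the $\mb a_j$, the off-diagonal correlations within a row of $\mb X$
are
\[
\rho_{ij}=\frac{\ip{\mb a_i}{\mb a_j}\,1_{\{z_i=z_j\}}}
{\sqrt{(\|\mb a_i\|^2+\sigma^2)(\|\mb a_j\|^2+\sigma^2)}} .
\]
The event $\mathcal E$ that $|\|\mb a_j\|-1|\le d^{-1/4}$ for all $j$ has
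probability at least $1-2Ne^{-c\sqrt d}$. By \eqref{eq:sv}, the correlation matrix
of a row is therefore w.h.p.\ $\preceq C_0\mb I$ for a constant $C_0$. The signs of
two centered jointly Gaussian variables with correlation $\rho$ have correlation
$\frac2\pi\arcsin\rho$. Hoeffding's inequality thus gives, w.h.p.,
\begin{equation}\label{eq:hoeff}
\Big|\frac{\ip{\mb y_i}{\mb y_j}}m-\frac2\pi\arcsin\rho_{ij}\Big|
\le\sqrt{\frac{6\log N}{m}}=o(\theta)\qquad\text{for all }i\ne j .
\end{equation}
Call two points of the same cluster \emph{$\delta$-strong partners} if
$|\ip{\mb a_i}{\mb a_j}|\ge(1-\delta)\sqrt{2\log n/d}$. On $\mathcal E$, such pairs
satisfy
\begin{equation}\label{eq:strong}
\tfrac2\pi|\arcsin\rho_{ij}|\ge(2-2\delta-o(1))\,\theta .
\end{equation}

\subsection{Two lemmas}

The first lemma shows that the erasures in one point can affect only a few of its
correlations.

\begin{lemma}\label{lem:few}
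Let $s\ge1$, let $\lambda>0$ satisfy $\lambda^2m/\log N\to\infty$, and set
$K=\lceil4C_0(\eps/\lambda)^2\log(2e/\eps)\rceil$. W.h.p., for every
$\mb u\in\{0,\pm1\}^m$ with at most $s$ nonzero entries, fewer than $K$ indices $i$
satisfy $|\ip{\mb u}{\mb y_i}|\ge\lambda m$.
\end{lemma}

\begin{proof}
Condition on $z$ and the $\mb a_j$. We use the following case of
\cite[Thm.~1]{cdp}: if $\mb g$ is centered Gaussian with unit variances and
covariance $\preceq C_0\mb I$, then
$\E\prod_if_i(g_i)\le\prod_i(\E f_i(g_i)^{C_0})^{1/C_0}$ for measurable $f_i\ge0$.

Fix $\mb u$, a set $I$ of $K$ indices, and signs $v_i$. Applying this inequality in
each row, together with $\cosh x\le e^{x^2/2}$, gives
$\E\exp(t\sum_{i\in I}v_i\ip{\mb u}{\mb y_i})\le\exp(C_0t^2sK/2)$. The sum thus
reaches $K\lambda m$ with probability at most $e^{-Q}$, where
$Q=K\lambda^2m/(2C_0\eps)$. There are at most $(2e/\eps)^s(2N)^K$ choices of
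$\mb u$, $I$, and signs. The definition of $K$ gives $Q/2\ge s\log(2e/\eps)$, and
the assumption on $\lambda$ gives $Q/2\ge2K\log(2N)$ for large $n$. The failure
probability is therefore at most $(2N)^{-K}$.
\end{proof}

\begin{lemma}\label{lem:spec}
Fix $\delta\in(0,1)$ and let $K=O(\log n)$. W.h.p., Steps 2 and 3 return the
clusters for every graph $G$ in which each node has at most $K$ neighbors outside
its cluster and is adjacent to all but at most $K$ of its $\delta$-strong partners.
\end{lemma}

\begin{proof}
We first bound the spectral gap of the Laplacian $\Lap^*$ of the graph of
$\delta$-strong pairs in a cluster $\mathcal C$. Write $\Lap(S)$ for the Laplacian
of the complete graph on a set $S$. For $g\sim\cN(0,1)$, put
\[
u=(1-\tfrac\delta2)\sqrt{2\log n},\quad \beta=1-(1-\tfrac\delta2)^2,\quad
p=\Pr[|g|\ge u]=n^{\beta-1+o(1)},\quad D=n^{3\beta/2}.
\]
Split $\mathcal C$ into three nearly equal parts. Let $V$ be one of them and let
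$W=\mathcal C\setminus V$. For $j\in V$, define
\[
S_j=\{i\in W:\sqrt d\,|\ip{\mb a_i}{\mb a_j}|\ge u\|\mb a_i\|\},\qquad
\mb Z_j=1_{\{|S_j|\le D\}}\,\Lap(S_j)/D .
\]
On $\mathcal E$, every $i\in S_j$ is a $\delta$-strong partner of $j$ and satisfies
$\sqrt d\,|\ip{\mb a_i}{\mb a_j}|/\|\mb a_j\|\ge u(1-2d^{-1/4})$. Given $\mb a_j$,
the number of $i$ with the latter property is binomial with mean $n^{\beta+o(1)}$.
Hence $\Pr[|S_j|>D]\le\exp(-n^c)$. By Markov's inequality, the conditional
probability of $|S_j|>D$ given $(\mb a_i)_{i\in W}$ is at most $p^2/2$, except with
superpolynomially small probability.

Condition on such $(\mb a_i)_{i\in W}$. The $\mb Z_j$ are then i.i.d., with
$\mb0\preceq\mb Z_j\preceq\mb I$. For jointly Gaussian standard variables,
\v Sid\'ak's inequality \cite{sidak} gives $\Pr[|g|<u,|g'|<u]\ge(1-p)^2$, which is
equivalent to $\Pr[|g|\ge u,|g'|\ge u]\ge p^2$. Thus any two elements of $W$ both
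lie in $S_j$ with probability at least $p^2$, and
$\E\mb Z_j\succeq p^2\Lap(W)/(2D)$. On the orthogonal complement of the constants
in $\R^W$, the smallest eigenvalue of $\sum_j\E\mb Z_j$ is therefore at least
\[
\mu=|V||W|p^2/(2D)=n^{\beta/2+o(1)} .
\]
By the matrix Chernoff bound \cite[Thm.~1.1]{tropp}, that of $\sum_j\mb Z_j$ is at
least $\mu/2$ with probability at least $1-ne^{-\mu/8}$.

For $\mb f\in\R^{\mathcal C}$ with mean $\bar f$ over $S_j$, we have
\[
\mb f^T\mb Z_j\mb f\le\sum_{i\in S_j}(f_i-\bar f)^2\le\sum_{i\in S_j}(f_i-f_j)^2 .
\]
The stars centered at the $j\in V$ are edge-disjoint, so
$\Lap^*\succeq\sum_j\mb Z_j\succeq n^{\beta/2-1+o(1)}\Lap(W)$. Every pair in
$\mathcal C$ lies in one of the three possible sets $W$. Averaging over them gives
$\Lap^*\succeq n^{\beta/2-1+o(1)}\Lap(\mathcal C)$, so the spectral gap of $\Lap^*$
is at least $n^{\beta/2+o(1)}$. All failure probabilities are superpolynomially
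small, so this holds w.h.p.\ for every cluster.

Deleting a subgraph of maximum degree $K$ lowers the gap by at most $2K$, and
adding edges cannot lower it. The subgraph of $G$ on each cluster therefore has gap
at least $n^{\beta/3}$. Let $t=1/\log^2N$. Row $j$ of $e^{-t\Lap}$ is the law at
time $t$ of the random walk that starts at $j$ and crosses each incident edge at
rate one. Except with probability $Kt$, this walk agrees up to time $t$ with the
walk confined to the cluster of $j$. The $\ell_1$-distance between row $j$ and the
uniform law on that cluster is thus at most
\[
2Kt+\sqrt n\,e^{-tn^{\beta/3}}=o(1).
\]
Rows from the same cluster are hence at distance $o(1)$, and rows from different
clusters are at distance $2-o(1)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}(a)}

We may assume $s=\lfloor(1-\eta)\theta m\rfloor$. Apply Lem.~\ref{lem:few} with
$\lambda=\eta\theta/4$, so that $K=O(\log n)$. Given any pattern, let $\mb u_j$
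agree with $\mb y_j$ on $\mathcal D_j$ and vanish elsewhere. Then
\[
\ip{\hat{\mb y}_i}{\hat{\mb y}_j}=\ip{\mb y_i}{\mb y_j}-\ip{\mb y_i}{\mb u_j}
-\sum_{t\in\mathcal D_i\setminus\mathcal D_j}[\mb y_i]_t[\mb y_j]_t .
\]
The last sum has absolute value at most $s$. By \eqref{eq:hoeff}, for each $j$ and
all but at most $K$ indices $i\ne j$,
\[
\Big|\frac{\ip{\hat{\mb y}_i}{\hat{\mb y}_j}}m-\frac2\pi\arcsin\rho_{ij}\Big|
\le(1-\eta)\theta+\frac{\eta\theta}4+o(\theta)\le\Big(1-\frac\eta2\Big)\theta .
\]
If such an $i$ lies in another cluster, then $\rho_{ij}=0$, and $i$ is not joined
to $j$. If it is an $(\eta/5)$-strong partner of $j$, then by \eqref{eq:strong} we
have $|\ip{\hat{\mb y}_i}{\hat{\mb y}_j}|/m\ge(1+\eta/10-o(1))\theta$, and $i$ is
joined to $j$. Now apply Lem.~\ref{lem:spec}. None of the events used depends on
the pattern. \qed

\subsection{Proof of Prop.~\ref{prop:obl}}

(a) Condition on the pattern. Points $i$ and $j$ share $m_{ij}\ge2\eta m$ observed
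coordinates. As in \eqref{eq:hoeff}, w.h.p.\ we have
$\ip{\hat{\mb y}_i}{\hat{\mb y}_j}=\frac2\pi m_{ij}\arcsin\rho_{ij}+o(\theta m)$ for
all $i\ne j$. Thus $G$ has no edge between clusters, and by \eqref{eq:strong} it
contains all $(1/4)$-strong pairs. Apply Lem.~\ref{lem:spec} with $K=0$.

(b) Erase the first $\lfloor m/2\rfloor$ entries of $\mb x_1$ and $\mb x_2$, and
the last $\lceil m/2\rceil$ entries of all other points. Given $z$, the observed
parts of $\mb x_1,\mb x_2$ are independent of the remaining observations, because
they involve different rows of the $\mb U^{(l)}$. With probability at least $1/2$
we have $z_1\ne z_2$. Exchanging these two labels then changes the clusters but not
the law of the observation, so any algorithm fails with conditional probability at
least $1/2$. \qed

\subsection{Proof of Thm.~\ref{thm:alg}(a)}

We count dimensions, as is common in algebraic treatments of matrix completion
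\cite{kiraly,pimentel}. Condition on $z$ and on the $\mb a_j$, any $d$ of which are
almost surely linearly independent. Each cluster has a completion of rank at most
$d$. There are finitely many patterns and sets of points. It therefore suffices to
fix a pattern and a set $B$ of $n$ points that is not a cluster, and to show that
$B$ has such a completion with probability zero.

Let $B_1$ be a smallest nonempty intersection of $B$ with a cluster, and let
$k=|B_1|\le n/2$. Let $u_t$ and $v_t$ be the numbers of entries observed in row $t$
within $B_1$ and $B\setminus B_1$, respectively. Call the row \emph{useful} if
$u_t\ge1$, $v_t\ge1$, and $u_t+v_t>d$. We claim that a fraction at least
$\eta-o(1)$ of the rows is useful.

Suppose first that $n-k\le d$. Then also $k\le d$, so every row with $u_t+v_t>d$ is
useful. The average of $(u_t+v_t)/n$ is at least $1-\eps$. The useful fraction is
hence at least $1-\eps-d/n\ge\eta-o(1)$, where we used $\eps_\alpha\le1-1/\alpha$.

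Suppose next that $n-k>d$, and let
\[
F_t=\Big(1-\frac dn\Big)\frac{u_t}k+\frac{v_t}{n-k}\le2 .
\]
Every row that is not useful has $F_t\le1$. This is clear if $u_t=0$ or $v_t=0$. If
$v_t\le d-u_t$, then $F_t$ is bounded by an affine function of $u_t$ whose values
at $0$ and $k$ are $\frac d{n-k}\le1$ and $1-\frac dn+\frac{d-k}{n-k}\le1$. On the
other hand, since $(1-\eps_\alpha)(2-1/\alpha)=1$, the average of $F_t$ is at least
$(1-\eps)(2-d/n)\ge1+\eta-o(1)$. The claim follows.

The observed entries of $B$ form a Gaussian vector, with independent parts for
different rows and different clusters. A part with $r$ entries has rank
$\min\{r,d\}$. The vector thus has a density on a linear space of dimension at
least
\[
\sum_t\big(\min\{u_t,d\}+\min\{v_t,d\}\big)
\ge\sum_t\min\{u_t+v_t,d\}+(\eta-o(1))m .
\]
A completion of rank at most $d$ has the form $\mb U\mb A$ with
$\mb A\in\R^{d\times n}$. For fixed $\mb A$, its observed entries range over a
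linear space of dimension at most $\sum_t\min\{u_t+v_t,d\}$. The completable arrays
hence form a semialgebraic set of dimension at most $nd+\sum_t\min\{u_t+v_t,d\}$.
As $nd=o(m)$, this set has probability zero for large $n$. \qed

\subsection{Proof of Thm.~\ref{thm:ce}(a)}

Let $\lambda=c_0/\sqrt d$. Since $m/(d\log n)\to\infty$, the error in
\eqref{eq:hoeff} is $o(\lambda)$. Given $\mb a_j$, the products
$\ip{\mb a_i}{\mb a_j}$, $i\ne j$, are i.i.d.\ $\cN(0,\|\mb a_j\|^2/d)$. If the
constant $c_0$ is small, Hoeffding's inequality therefore shows that w.h.p., for
every $j$,
\begin{itemize}
\item $|\ip{\mb y_i}{\mb y_j}|\ge10\lambda m$ for at least $0.99n$ indices $i$ in
the cluster of $j$;
\item $|\ip{\mb y_i}{\mb y_j}|\le\lambda m$ for all $i$ outside that cluster.
\end{itemize}
Lem.~\ref{lem:few} applies with $K=O(\eps^2d\log(2e/\eps))$.

The algorithm searches for sign vectors $\mb y_j'\in\{\pm1\}^m$ that agree with the
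observed signs and satisfy the conclusion of Lem.~\ref{lem:few}. The true sign
vectors are one such choice. Write $\mb y_j'=\mb y_j+2\mb u_j$, where
$\mb u_j\in\{0,\pm1\}^m$ is supported on $\mathcal D_j$. Then
\[
\ip{\mb y_i'}{\mb y_j'}-\ip{\mb y_i}{\mb y_j}
=2\ip{\mb y_i'}{\mb u_j}+2\ip{\mb u_i}{\mb y_j},
\]
which has absolute value less than $4\lambda m$ for all but at most $2KN$ ordered
pairs. Let $S_j=\{i:|\ip{\mb y_i'}{\mb y_j'}|>5\lambda m\}$. For all but at most
$200KN/n$ indices $j$, the set $S_j$ differs from the cluster of $j$ in at most
$0.02n$ elements.

The algorithm outputs a partition into $L$ sets of size $n$ that minimizes the
number of indices violating this last property. For all but at most $400KN/n$
indices, the true and the estimated cluster then differ in at most $0.04n$
elements. A set of either partition is this close to at most one set of the other.
This partial matching extends to a permutation of the labels, and hence
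$\CE\le400K/n$. \qed

\end{document}
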